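\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\ri}{ri}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\UAP}{\mathsf{UAP}}
\newcommand{\SPP}{\mathsf{SPP}}
\newcommand{\CH}{\mathsf{CH}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\PosSLP}{\mathsf{PosSLP}}

\title{The Complexity of Multilevel Optimization with Convex Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient methods for multilevel optimization presume that each level has a unique solution, which descent can find once the responses below it are known.
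Their cost is nevertheless exponential in the number $n$ of levels.
The classical hardness results do not explain this, because they allow nonconvex levels.
In this paper, we determine the complexity of multilevel linear optimization with unique solutions and arbitrary $n$.
Without convexity, the problem is $\PSPACE$-complete.
When every level is convex, it is complete for $\UAP$, the class of games with at most one winning move in every position.
Thus it remains $\NP$-hard under randomized reductions, but all its alternations can be replaced by one signed count.
This collapse extends to quadratic objectives, for which we give an inclusion--exclusion formula for the solution and place the problem in the counting hierarchy.
Finally, a convex linear instance of length $L$ can be solved in time $L^{O(n)}$.
Under the randomized strong exponential time hypothesis, the product of the dimensions of the levels is essentially unavoidable, so the problem is not fixed-parameter tractable in $n$.
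\end{abstract}

\section{Introduction}

\paragraph{Multilevel optimization}
Suppose that $n$ players choose $x_1\in\R^{d_1},\dots,x_n\in\R^{d_n}$ in turn.
Each player sees the earlier decisions $x_{<i}=(x_1,\dots,x_{i-1})$ and anticipates the later ones:
\begin{equation}
x_i^*(x_{<i})=\argmin_{x_i\in S_i(x_{<i})}F_i(x_{<i},x_i),\qquad
F_i(x_{<i},x_i)=f_i(x_1,\dots,x_i,x_{i+1}^*,\dots,x_n^*).
\label{eq:problem}
\end{equation}
We call the $i$th level \emph{convex} if its reduced objective $F_i$ is convex in $x_i$ for all feasible earlier decisions.
If all levels are convex and have unique solutions, no player meets a spurious local minimum or a tie.
Any remaining difficulty is caused by the nesting, and we ask how large it is.

\paragraph{Existing study on gradient methods}
Sato, Tanaka, and Takeda \cite{STT21}, extending \cite{FDFP17}, replaced the $i$th level by $T_i$ descent steps.
Their bound for one gradient of the resulting surrogate contains the factor $\prod_{i<n}T_{i+1}d_i$ \cite[Theorem 6]{STT21}.
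They describe the method as fixed-parameter tractable, although the degree of this polynomial grows with $n$, and they leave the treatment of large $n$ open.
Later methods use implicit differentiation or first-order perturbations and assume smooth, nondegenerate convex lower levels \cite{GC24,GKV25,WM26}.

\paragraph{Existing study on complexity}
Jeroslow \cite{Jer85} proved that $n$-level linear optimization is $\Sigma^p_{n-1}$-hard; see also \cite{Bla92}.
Sugishita and Carvalho \cite{SC26a,SC26b} recently obtained matching upper bounds for each fixed $n$.
For bilevel problems, hardness with polynomial objectives is studied in \cite{BLPV24}, and parameterized complexity in \cite{BD26}.
These results do not require all reduced objectives to be convex.
That requirement is restrictive even for linear $f_i$, since $F_i$ is then a piecewise linear function that need not be convex.
We know of no earlier classification under it.

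\paragraph{Contribution of this paper}
Table~\ref{tab:results} lists our results for linear constraints and unbounded $n$.
The main result is its second row: convexity of the levels corresponds exactly to unambiguity in alternating computation.
This has two consequences.
First, unique satisfiability and graph isomorphism reduce to problems in which every level is convex.
Second, convex linear or quadratic levels cannot simulate general alternation, however many there are, unless $\PSPACE$ equals the counting hierarchy $\CH$.

We also show that the exponent of the running time grows linearly in $n$ in the linear case.
Under a standard hypothesis, no algorithm improves on $\prod_i d_i$ by a fixed power.
The lower bound holds for approximate solutions and for strongly convex levels.
It also holds in the model of \cite{STT21}, with unconstrained lower levels and Lipschitz continuous gradients.

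\begin{table}[h]
\centering
\caption{Complexity of Problem~\eqref{eq:problem} when $n$ is part of the input.}
\label{tab:results}
\begin{tabular}{llll}
\toprule
Objectives & Levels & Hard for & Contained in\\
\midrule
linear & unique solutions & $\PSPACE$ & $\PSPACE$\\
linear & unique solutions, convex & $\UAP$ & $\UAP$\\
quadratic & unique solutions, convex & $\UAP$ and $\PosSLP$ & $\SPP^{\PosSLP}\subseteq\CH$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related existing results}

\subsection{Unambiguous alternation and counting}

An alternating Turing machine is \emph{unambiguous} on an input if, throughout its computation tree, each existential node has at most one accepting child and each universal node has at most one rejecting child.
Polynomial-time machines of this kind define $\UAP$ \cite{NR98}; its interpretation by games is due to \cite{ACRW04}.
A problem is in $\SPP$ \cite{FFK94} if its answer, $0$ or $1$, is a sum of exponentially many terms in $\{-1,0,1\}$, each computable in polynomial time from the input and its index.
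It is known that $\UAP\subseteq\SPP$ \cite{NR98} and that graph isomorphism is in $\UAP$ \cite{CGRS04}.

We use the promise versions of all classes, so a machine must meet these requirements only on instances that satisfy our assumptions.
Reductions are polynomial-time many-one reductions unless stated otherwise.
In this sense, $\UAP$ contains satisfiability of formulas promised to have at most one satisfying assignment.
That problem is $\NP$-hard under randomized reductions \cite{VV86}.

$\PosSLP$ asks whether an integer computed from $1$ by a circuit with gates $+,-,\times$ is positive.
It lies in $\CH$.
An algorithm that uses polynomially many arithmetic operations and comparisons on rational inputs can be simulated in polynomial time with a $\PosSLP$ oracle \cite{ABKM09}.

The randomized strong exponential time hypothesis (SETH) states that for each $\epsilon>0$ there is $q$ such that no randomized algorithm solves $q$-SAT on $\nu$ variables in time $O(2^{(1-\epsilon)\nu})$.
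It implies the same statement for formulas with at most one satisfying assignment \cite{CIKP08}.

\subsection{Polyhedral computation}
\label{sec:tools}

Our algorithm for fixed $n$ uses two results.
\begin{enumerate}[label=(\roman*)]
\item Suppose that a polytope is given by a membership oracle, its affine hull, a rational relative interior point, and a bound on the encoding length of its vertices.
Then a linear function can be minimized over it exactly in oracle-polynomial time \cite[Chapters 4 and 6]{GLS88}.
\item Given $w\in\mathbb{Q}^q$ and a positive integer $B$, one can find in polynomial time an integer vector $\bar w$ whose encoding length is polynomial in $q$ and $\log B$, such that $w^\top b$ and $\bar w^\top b$ have the same sign for every integer vector $b$ with $\|b\|_1<B$ \cite{FT87}.
\end{enumerate}

\section{Multilevel optimization problems and their local structure}

\subsection{Assumptions}

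Let $N=\sum_i d_i$, and let $P\subset\R^N$ be a nonempty polytope given by $m$ rational inequalities.
Each $f_i$ is a rational polynomial of degree at most two, not necessarily convex.
We call an instance \emph{linear} if all $f_i$ are linear, and we denote its encoding length by $L$.
Let $P_i$ be the projection of $P$ to the first $i$ blocks, with $P_0$ a single point, and set $S_i(u)=\{y:(u,y)\in P_i\}$.

Put $M_{n+1}=P$.
Let $M_i$ consist of the points of $M_{i+1}$ that minimize $f_i$ among the points of $M_{i+1}$ with the same $x_{<i}$.
The following is the uniqueness condition of \cite[Assumption 1]{STT21}, applied here to the first level as well.

\begin{assumption}
\label{asp:unique}
For every $i=1,\dots,n$ and $u\in P_{i-1}$, exactly one point $r_i(u)\in M_i$ has $x_{<i}=u$.
\end{assumption}

Then $F_i=f_i\circ r_{i+1}$, where $r_{n+1}$ is the identity, and $M_1$ consists of the solution $x^*$.
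The slices $S_i(u)$ depend continuously on $u\in P_{i-1}$ \cite{WW69}.
A unique minimizer of a continuous function over such slices is continuous \cite[Corollary 8.1]{Hog73}.
Hence, by induction as in \cite{STT21}, every $r_i$ is continuous and every $M_i$ is compact.

\begin{assumption}
\label{asp:convex}
For every $i=1,\dots,n$ and $u\in P_{i-1}$, the function $F_i(u,\cdot)$ is convex on $S_i(u)$.
\end{assumption}

We assume neither differentiability of $F_i$ nor nondegeneracy of $P$.
The \emph{decision problem} asks whether $f_1(x^*)\le t$ for a given rational $t$.

\subsection{Optimality as a linear operation}

We first split the levels into scalar decisions.
Write $x[k]$ for the $k$th scalar coordinate of $x$, and $i(k)$ for the level that owns it.
Write $x\prec_i x'$ if $(f_i(x),x)$ is lexicographically smaller than $(f_i(x'),x')$.
For $i=i(k)$, let $E_k$ consist of the points of $M_{i+1}$ that are $\prec_i$-least among those with the same first $k-1$ coordinates.
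Put $E_{N+1}=P$.
If $k$ is the first coordinate of level $i$, then $E_k=M_i$.
In particular, $E_1=\{x^*\}$.

Call $h\in\R^N$ \emph{$k$-improving} at $x$ if
\[
h[1]=\dots=h[k-1]=0,\qquad h[k]=\pm1,\qquad x+\tau h\prec_{i(k)}x\quad\text{for all small }\tau>0.
\]
For a function $\alpha$ on $\R^N$, define
\begin{equation}
(\Phi_k\alpha)(x)=\alpha(x)-\sum_{h\ k\text{-improving at }x}\ \lim_{\tau\downarrow0}\alpha(x+\tau h).
\label{eq:operator}
\end{equation}
For all functions to which we apply $\Phi_k$, these limits exist and only finitely many are nonzero.

\begin{theorem}
\label{thm:local}
Under Assumptions~\ref{asp:unique} and~\ref{asp:convex}, $\one_{E_k}=\Phi_k\one_{E_{k+1}}$ for $k=1,\dots,N$.
\end{theorem}

The proof is in Supplementary material~\ref{sec:local-proof}.
Expression~\eqref{eq:operator} is a one-dimensional form of Banchoff's critical point index \cite{Ban67}.
Its advantage here is that it is linear in $\alpha$.
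We can split $\one_{E_{k+1}}$ into pieces and process each piece without consulting the others.

\section{Proposed method: Solution by signed counting}

\subsection{A formula for the optimal solution}

Write each affine inequality on $\R^k$ as $\ell\ge0$ or $\ell>0$.
For $\kappa=\pm1$, its \emph{$\kappa$-shift} is $\ell\ge0$ if $\kappa\,\partial_k\ell>0$, is $\ell>0$ if $\kappa\,\partial_k\ell<0$, and is the original inequality if $\partial_k\ell=0$.
Algorithm~\ref{alg:term} computes a coefficient $c_\omega\in\{-1,0,1\}$ and a point $x_\omega$ by $N$ substitutions.
It solves no optimization problem.

\begin{algorithm}[h]
\caption{Computation of $(c_\omega,x_\omega)$}
\label{alg:term}
\begin{algorithmic}[1]
\Require $\omega=(\kappa_k,l_k)_{k=1}^N$ with $\kappa_k\in\{1,-1\}$ and $l_k\in\{1,\dots,m+1\}$.
\State Let $c=1$, let $Q$ be the list of inequalities of $P$, and let $R$ be the identity map.
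\For{$k=N,\dots,1$}
\State Let $\lambda=\partial_k(f_{i(k)}\circ R)$. Append $-\lambda>0$ to $Q$ if $\kappa_k=1$, and $\lambda\ge0$ otherwise.
\State If inequality $l_k$ equals its $\kappa_k$-shift, \textbf{return} $(0,0)$.
\State If inequality $l_k$ is strict, replace $c$ by $-c$.
\State Replace inequalities $1,\dots,l_k-1$ by their $\kappa_k$-shifts.
\State Remove inequality $l_k$, solve it as an equation for coordinate $k$, and substitute in $Q$ and $R$.
\EndFor
\State Now $Q$ and $R$ are constant. \textbf{Return} $(c,R)$ if $Q$ holds, and $(0,0)$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Solution formula for $n$-level quadratic problems]
\label{thm:formula}
Under Assumptions~\ref{asp:unique} and~\ref{asp:convex}, every function $g\colon\R^N\to\R$ satisfies
\[
g(x^*)=\sum_\omega c_\omega\,g(x_\omega).
\]
Moreover, each $r_i$ is a continuous selection of at most $(2m+2)^N$ affine maps.
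\end{theorem}

The proof is in Supplementary material~\ref{sec:formula-proof}.
The number of terms depends on $m$ and $N$, but not on how many levels share the variables.
By comparison, general quantifier elimination gives bounds that are doubly exponential in $n$.
Signed decompositions of a single polytope are classical; see, e.g., \cite{Law91}.

\subsection{Complexity of the decision problem}

For linear objectives, the cancellations in Theorem~\ref{thm:local} can be organized as a game on the faces of $P$.
This gives a sharper bound than the formula alone.

\begin{theorem}
\label{thm:upper}
Suppose that Assumption~\ref{asp:unique} holds.
\begin{enumerate}[label=(\alph*)]
\item For linear instances, the decision problem is in $\PSPACE$.
\item For linear instances satisfying Assumption~\ref{asp:convex}, it is in $\UAP$, and $x^*$ can be computed in time $L^{O(n)}$.
\item For quadratic instances satisfying Assumption~\ref{asp:convex}, it is in $\SPP^{\PosSLP}$, and hence in a fixed level of $\CH$.
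\end{enumerate}
\end{theorem}

The proof is in Supplementary material~\ref{sec:upper-proof}.
Part (a) follows from a face property of the kind studied in \cite{Bar84,Ben89}, which we prove in the form needed here.

\section{Matching lower bounds}

\subsection{Games as multilevel problems}

Consider a game with $K$ rounds and $d\ge2$ moves per round.
A position is a sequence $p\in\{1,\dots,d\}^i$ with $i\le K$.
The label $W(j_1,\dots,j_K)\in\{0,1\}$ of a final position is computed by a circuit of depth $D\ge1$.
Its gates are NOR gates of arbitrary fan-in, and its inputs are the truth values of $j_i=j$.
Each length $i=1,\dots,K-1$ is assigned one of the rules
\[
W(p)=\max_jW(p,j)\quad\text{(OR)},\qquad W(p)=1-\max_jW(p,j)\quad\text{(NOR)}.
\]
A move $j$ from $p$ is \emph{good} if $W(p,j)=1$.
The game is \emph{won} if the empty position has a good move.
It is \emph{unambiguous} if every position has at most one good move.

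\begin{theorem}
\label{thm:game}
In time polynomial in $K$, $d$, and the circuit size, one can construct a linear instance with $K+D+3$ levels and the following properties.
\begin{enumerate}[label=(\alph*)]
\item Assumption~\ref{asp:unique} holds.
If the game is won, then $x_1^*$ is a unit coordinate vector and $f_1(x^*)\le-1/(4d^2)$.
Otherwise, $x_1^*=0$ and $f_1(x^*)=0$.
\item If the game is unambiguous, then Assumption~\ref{asp:convex} holds.
In this case, (a) remains true when $\|x_i\|_2^2/(4d^2)$ is added to each $f_i$, which makes every level strongly convex.
\item There is a variant with $K+2D+6$ levels, no lower-level constraints, and convex piecewise quadratic $f_i$ with Lipschitz continuous gradients.
It satisfies (a), and all its levels are convex if the game is unambiguous.
\end{enumerate}
\end{theorem}

The proof is in Supplementary material~\ref{sec:game-proof}.
In the unambiguous case, each player of the game minimizes a translate of one fixed convex function.
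The hard part is to find the translation.

\begin{corollary}[Classification of linear problems]
\label{cor:main}
For linear instances, the decision problem is $\PSPACE$-complete under Assumption~\ref{asp:unique}, and $\UAP$-complete under Assumptions~\ref{asp:unique} and~\ref{asp:convex}.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:upper} gives membership.
For hardness, take the binary computation tree of a polynomial-time alternating machine.
Rewrite its nodes using
\[
a\vee b=\neg\operatorname{NOR}(a,b),\qquad
a\wedge b=\operatorname{NOR}(\neg a,\neg b),\qquad
\neg a=\operatorname{NOR}(a,0).
\]
Add a new root whose children are the old root and $0$.
Extend all leaves to a common depth using $1=\operatorname{NOR}(0,0)$ and $0=\operatorname{NOR}(1,0)$.
Leaf labels are computable from their paths in polynomial time, and hence by a polynomial-size circuit.
We obtain a game with $d=2$ that is won exactly when the machine accepts.
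If the machine is unambiguous, no node has two true children, so the game is unambiguous.
Now apply Theorem~\ref{thm:game} and the fact that alternating polynomial time equals $\PSPACE$ \cite{CKS81}.
\end{proof}

\subsection{Dependence on the number of levels}

\begin{corollary}
\label{cor:seth}
Assume randomized SETH.
For any $\epsilon>0$ and any function $\theta$, no algorithm approximates $x_1^*$ within $1/3$ in the maximum norm in time
\[
\theta(n)\,L^{O(1)}\Bigl(\prod_{i=1}^nd_i\Bigr)^{1-\epsilon}
\qquad\text{or}\qquad\theta(n)\,L^{o(n)}
\]
on all linear instances satisfying Assumptions~\ref{asp:unique} and~\ref{asp:convex}.
The same holds for the strongly convex and the unconstrained convex instances of Theorem~\ref{thm:game}.
\end{corollary}

\begin{proof}
Fix $K$.
Take a $q$-CNF on $\nu$ variables with at most one satisfying assignment.
After adding variables fixed by unit clauses, assume that $K$ divides $\nu$.
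Split the variables into $K$ equal groups, and let a move assign one group, so that $d=2^{\nu/K}$.
Use the OR rule throughout.
The game is unambiguous, and it is won exactly when the formula is satisfiable.

The negation of a clause is the NOR of the moves that satisfy it, so $D=2$.
The constructions therefore have $n\le K+10$, $L\le d^{O(1)}\nu^{O(q)}$, and $\prod_id_i\le d^{K+O(1)}\nu^{O(q)}$, up to factors depending on $K$.
The first running time becomes $2^{(1-\epsilon+O(1/K))\nu}$ times a polynomial in $\nu$.
The second becomes $2^{o(K)\nu/K}$ times a polynomial in $\nu$.
Neither exponent depends on $q$, so a large $K$ contradicts \cite{CIKP08}.
\end{proof}

\subsection{Arithmetic in quadratic problems}

The oracle in Theorem~\ref{thm:upper}(c) cannot be removed unless $\PosSLP\in\SPP$.

\begin{theorem}
\label{thm:slp}
For quadratic instances satisfying Assumptions~\ref{asp:unique} and~\ref{asp:convex}, the decision problem is $\PosSLP$-hard.
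\end{theorem}

The proof is in Supplementary material~\ref{sec:slp-proof}.

\section{Conclusion}

\paragraph{Summary}
Convexity changes multilevel linear optimization with unique solutions from a $\PSPACE$-complete problem into a $\UAP$-complete one.
The reason is that, along a scalar convex level, every nonoptimal point has exactly one improving direction.
The same fact yields a solution formula for quadratic objectives.
Under randomized SETH, convexity does not remove the product of the dimensions from the running time.

\paragraph{Limitation and future work}
The classification is exact only for linear objectives.
For quadratic objectives, a gap remains between unambiguous alternation and signed counting, and our upper bound does not apply without convexity.
Our assumptions are promises, and we do not show how to verify them.
The solution formula is a structural result and is too large for practical use.
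Finally, the instances of Corollary~\ref{cor:seth} have nonsmooth reduced objectives.
They do not settle fixed-parameter tractability when all reduced objectives are smooth and strongly convex.

\appendix
\section*{Supplementary materials}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:local}}
\label{sec:local-proof}

A \emph{$k$-cell} is a set $R(Q)$, where $Q\subseteq\R^k$ is defined by $m$ strict or weak affine inequalities and $R\colon\R^k\to\R^N$ is an affine map that preserves the first $k$ coordinates.
Thus $P$ is an $N$-cell, and a $0$-cell is a point or is empty.
A set is \emph{semilinear} if it is a finite Boolean combination of half-spaces.
We write $e_k$ for the $k$th unit vector.
The first lemma needs neither of our assumptions.

\begin{lemma}
\label{lem:cell}
For a $k$-cell $C$, the function $\Phi_k\one_C$ is a signed sum of at most $2m+2$ indicator functions of $(k-1)$-cells.
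These are the signed cells produced by one iteration of Algorithm~\ref{alg:term} as $(\kappa_k,l_k)$ varies.
\end{lemma}

\begin{proof}
Let $C=R(Q)$.
All terms in \eqref{eq:operator} vanish unless $x=R(v)$ for some $v\in\R^k$.
At such a point, only $h=\pm\partial_kR$ can contribute.
The function $\lambda=\partial_k(f_{i(k)}\circ R)$ is affine.
The direction $\partial_kR$ is improving exactly when $\lambda(v+\tau e_k)<0$ for small $\tau>0$.
The opposite direction is improving exactly when $\lambda(v-\tau e_k)\ge0$ for small $\tau>0$, because ties favor the smaller coordinate.
Put $Q_1=Q\cap\{\lambda<0\}$ and $Q_{-1}=Q\cap\{\lambda\ge0\}$.
Then
\begin{equation}
(\Phi_k\one_C)(R(v))=\sum_{\kappa=\pm1}\Bigl(\one_{Q_\kappa}(v)-\lim_{\tau\downarrow0}\one_{Q_\kappa}(v+\tau\kappa e_k)\Bigr).
\label{eq:split}
\end{equation}

Fix $\kappa$.
Let $b_1,\dots,b_{m+1}$ be the indicators of the inequalities of $Q_\kappa$ at $v$, and let $b_l'$ be those of their $\kappa$-shifts.
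A shift holds at $v$ exactly when the original inequality holds at $v+\tau\kappa e_k$ for small $\tau>0$.
Hence the summand in \eqref{eq:split} is
\[
\prod_lb_l-\prod_lb_l'=\sum_{l=1}^{m+1}\Bigl(\prod_{j<l}b_j'\Bigr)(b_l-b_l')\Bigl(\prod_{j>l}b_j\Bigr).
\]
The factor $b_l-b_l'$ vanishes if the shift changes nothing.
Otherwise, the affine function $\ell$ of inequality $l$ has $\partial_k\ell\ne0$.
The factor is then $\one_{\{\ell=0\}}$ for a weak inequality and $-\one_{\{\ell=0\}}$ for a strict one.
Eliminating $v[k]$ by $\ell=0$ leaves $m$ inequalities on $\R^{k-1}$, as in the algorithm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
We use downward induction on $k$, and write $i=i(k)$.
By the identities already proved and Lemma~\ref{lem:cell}, the indicator of each $E_{k'}$ with $k'>k$ is a signed sum of indicators of cells.
In particular, $E_{k+1}$ and $M_{i+1}$ are semilinear, and $r_{i+1}$ is piecewise affine.

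Fix the first $k-1$ coordinates, and let $\Gamma$ be the corresponding slice of $E_{k+1}$.
If $\Gamma$ is empty, both sides of the identity vanish on this slice.
Otherwise, $\Gamma$ is a graph over the compact interval of feasible values of $s=x[k]$.
Its point over $s$ is the $\prec_i$-least point of $M_{i+1}$ with those first $k$ coordinates.
The slice of $E_k$ is the $\prec_i$-least point of $\Gamma$.
Write $F=F_i(x_{<i},\cdot)$.

We first show that $\Gamma$ is closed.
Suppose that $\bar x\notin\Gamma$ lies in its closure.
Then $\bar x\in M_{i+1}$, and some $x'\in\Gamma$ with the same first $k$ coordinates satisfies $x'\prec_i\bar x$.
By semilinearity, there is $h$ such that $\bar x+\tau h\in\Gamma$ for small $\tau>0$.
Let $\bar y$, $y'$, and $v$ be the $i$th blocks of $\bar x$, $x'$, and $h$, and put $w=y'-\bar y$.
Since later blocks are determined by the first $i$ blocks, $(F(y')-F(\bar y),w)$ is lexicographically negative.

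Along any feasible segment starting at $\bar y$, the function $F$ is initially a polynomial of degree at most two.
The identity
\[
\bar y+\tau(v+w)=(1-\tau)\Bigl(\bar y+\frac{\tau}{1-\tau}v\Bigr)+\tau y'
\]
shows that its left side is feasible for small $\tau>0$.
By convexity, it also gives
\[
F(\bar y+\tau(v+w))\le F(\bar y+\tau v)+\tau\bigl(F(y')-F(\bar y)\bigr)+O(\tau^3).
\]
All terms except the last are polynomials in $\tau$ of degree at most two.
The inequality therefore holds for small $\tau>0$ without the last term.
Thus the point of $M_{i+1}$ with block $\bar y+\tau(v+w)$ is $\prec_i$-smaller than $\bar x+\tau h$.
It has the same first $k$ coordinates, which contradicts $\bar x+\tau h\in\Gamma$.

It follows that $\Gamma$ is a polygonal path parameterized by $s$, possibly a single point.
Along it, $f_i$ is a partial minimum of $F$, and hence a convex function of $s$.
Let $s^*$ be its least minimizer.
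At a point with $s<s^*$, only the forward direction along the path is improving.
At a point with $s>s^*$, only the backward direction is improving.
At $s^*$, neither is.
Outside the closed set $\Gamma$, all terms of \eqref{eq:operator} vanish.
So $\Phi_k\one_{E_{k+1}}$ equals one at the point over $s^*$ and zero elsewhere on the slice.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:formula}}
\label{sec:formula-proof}

\begin{proof}
Theorem~\ref{thm:local}, Lemma~\ref{lem:cell}, and linearity give
\[
\one_{\{x^*\}}=\Phi_1\cdots\Phi_N\one_P=\sum_\omega c_\omega\one_{\{x_\omega\}}.
\]
Multiply by $g$ and sum over the finitely many points involved.
For the last claim, stop the expansion after the first coordinate of level $i$.
The graph $M_i$ is then covered by at most $(2m+2)^N$ cells, each contained in the graph of an affine function of $x_{<i}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
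\label{sec:upper-proof}

We name each nonempty face $G$ of $P$ by the set $T(G)$ of all inequalities that are tight on $G$.
The name is unique, and linear programming recognizes valid names.
We write $\ri G$ for the relative interior of $G$.

\begin{lemma}
\label{lem:face}
For a linear instance satisfying Assumption~\ref{asp:unique}, each $M_i$ is a union of faces of $P$.
In particular, $x^*$ is a vertex.
\end{lemma}

\begin{proof}
Assume the claim for $M_{i+1}$, and let $x\in M_i\cap\ri G$.
Then $G\subseteq M_{i+1}$.
Take a small vector $h$ parallel to $G$, and put $x'=r_i(x_{<i}+h_{<i})$.
By continuity, $x'$ is close to $x$.
Inequalities outside $T(G)$ are slack at both $x'$ and $x'-h$, and those in $T(G)$ have the same slack at both points.
Hence $x'-h\in M_{i+1}$.
Optimality gives $f_i(x')\le f_i(x+h)$, so $f_i(x'-h)\le f_i(x)$.
Uniqueness forces $x'-h=x$, and therefore $x+h\in M_i$.
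Thus $M_i\cap\ri G$ is open and closed in $\ri G$.
Since $M_i$ is closed, it contains $G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(a) A face $G$ lies in $M_i$ exactly when $G\subseteq M_{i+1}$ and no face $H\subseteq M_{i+1}$ admits points $x\in G$ and $x'\in H$ with $x'_{<i}=x_{<i}$ and $f_i(x')<f_i(x)$.
For given $G$ and $H$, linear programming decides whether such points exist.
This recursion has depth $n$ and uses polynomial space.
We apply it to each vertex with $f_1\le t$.

(b) We first prove membership in $\UAP$.
Whether $h$ is $k$-improving does not depend on $x$, since the objectives are linear.
For $x\in\ri G$ and small $\tau>0$, the feasibility of $x+\tau h$ and its tight inequalities depend only on $G$ and $h$.
By Theorem~\ref{thm:local} and induction, $\one_{E_k}$ has a constant value $\chi_k(G)$ on $\ri G$.

Let $\mathcal D_k(G)$ be the set of faces whose relative interior is entered from $\ri G$ by a $k$-improving direction; it may contain $G$.
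Write the inequalities of $P$ as $a_l^\top x\le b_l$.
Then $H\in\mathcal D_k(G)$ means that $T(H)\subseteq T(G)$ and that some $k$-improving $h$ satisfies
\[
a_l^\top h=0\quad(l\in T(H)),\qquad a_l^\top h<0\quad(l\in T(G)\setminus T(H)).
\]
Two linear programs, one for each sign of $h[k]$, decide this.
By Theorem~\ref{thm:local}, the sum over directions in \eqref{eq:operator} is at most one for $\alpha=\one_{E_{k+1}}$.
It therefore equals the corresponding sum over faces, and we obtain
\begin{equation}
1-\chi_k(G)=\bigl(1-\chi_{k+1}(G)\bigr)+\sum_{H\in\mathcal D_k(G)}\chi_{k+1}(H).
\label{eq:unambiguous}
\end{equation}
Every term on the right is $0$ or $1$, and at most one is $1$.

To verify $\chi_k(G)=0$, an alternating machine existentially chooses a term on the right of \eqref{eq:unambiguous} and verifies that it equals one.
It guesses face names bit by bit and rejects invalid choices.
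To verify $\chi_k(G)=1$, it runs the dual procedure, exchanging existential with universal nodes and acceptance with rejection.
The recursion ends with $\chi_{N+1}=1$.
Names are unique and \eqref{eq:unambiguous} holds for every face, so every node is unambiguous.
At the start, the machine guesses a vertex $G$ with $f_1\le t$ and verifies $\chi_1(G)=1$.
At most one guess succeeds, and every path has polynomial length.

We next compute $r_i(u)$ for a rational $u\in P_{i-1}$, using calls to $r_{i+1}$.
The projection of each face of $P$ to the first $i-1$ blocks is described by integer inequalities of encoding length $L^{O(1)}$.
Apply Section~\ref{sec:tools}(ii) to $(u,1)$, and divide the result by its last coordinate, which is positive.
This gives a point $\bar u$ that lies in the projections of the same faces as $u$.
Its encoding length is $L^{O(1)}$, with an exponent independent of $i$ and $u$.

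Let $U=2+\max_Pf_i$, and consider
\[
Z=\{(y,\zeta):y\in S_i(\bar u),\ F_i(\bar u,y)\le\zeta\le U\}.
\]
This set is convex.
By Lemma~\ref{lem:face}, it is the union over faces $G\subseteq M_{i+1}$ of the polytopes
\[
\{(x_i,\zeta):x\in G,\ x_{<i}=\bar u,\ f_i(x)\le\zeta\le U\}.
\]
Hence $Z$ is a polytope whose vertices have encoding length $L^{O(1)}$.
Linear programming finds its affine hull and a relative interior point $(y_0,U-1)$ with $y_0\in\ri S_i(\bar u)$.
A membership test needs one linear program and at most one call to $r_{i+1}$.

By Section~\ref{sec:tools}(i), we can minimize $\zeta$ over $Z$ and obtain $r_i(\bar u)$ with $L^{O(1)}$ calls, each of length $L^{O(1)}$.
The smallest face containing $r_i(\bar u)$ lies in $M_i$, and its projection contains $u$.
Its unique point over $u$ is $r_i(u)$.
The recursion has depth $n$, so the total time is $L^{O(n)}$.

(c) Apply Theorem~\ref{thm:formula} to the indicator $g$ of $\{f_1\le t\}$.
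Each summand lies in $\{-1,0,1\}$ and is computed by polynomially many arithmetic operations and comparisons.
The claim follows from \cite{ABKM09}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:game}}
\label{sec:game-proof}

\begin{proof}
\emph{Gates.}
The first $K$ levels choose $x_i=(x_{i1},\dots,x_{id})\in[0,1]^d$.
The remaining levels evaluate gates $g=\max(0,\ell_1,\dots,\ell_q)$, where the $\ell_l$ are affine in the variables of earlier levels.
We impose $0\le g\le1$ and $g\ge\ell_l$.
Each layer of gates is one level, which minimizes the sum of its own variables.
The first three layers are
\begin{gather*}
a_i=\max(0,x_{i1},\dots,x_{id}),\qquad a_{ij}=\max\bigl(0,\max_{l\ne j}x_{il}\bigr);\\
\sigma_{ij}=\max(0,a_i-a_{ij});\\
\bar\rho_i=\max(0,1-s_1,\dots,1-s_i).
\end{gather*}
Here $s_i$ abbreviates $\sum_j\sigma_{ij}$.
We also write $\rho_i=1-\bar\rho_i$ and $\rho_0=1$.
The last $D$ layers follow the circuit.
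A NOR gate is represented by $\max(0,\rho_K-\text{sum of its inputs})$, and the input $j_i=j$ is represented by $\sigma_{ij}$.
Let $\beta_K$ be the output gate.

Every form $\ell_l$ is at most one on the unit cube.
Thus later gates never restrict earlier decisions.
Each gate level is convex, and its unique solution consists of the stated maxima, whatever feasible decisions precede it.

When the gates take these values, at most one of $\sigma_{i1},\dots,\sigma_{id}$ is positive, and $\rho_i=\min(1,s_1,\dots,s_i)$.
If $\rho_i>0$, the positive entries determine a position $p_i=(j_1,\dots,j_i)$.
We interpret $\rho_iW(p_i)$ as zero if $\rho_i=0$.
Each circuit input is either zero or at least $\rho_K$.
By induction, each NOR gate equals $\rho_K$ times its Boolean value.
In particular, $\beta_K=\rho_KW(p_K)$.

\emph{Players.}
For $i<K$, put $\beta_i=s_{i+1}$ under the OR rule, and $\beta_i=\rho_i-s_{i+1}$ under the NOR rule.
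Define
\[
f_i=a_i-w^\top x_i-\beta_i\quad(i\le K),\qquad w_j=\frac{j}{2d^2}\quad(j\le d).
\]
These objectives are affine, and $f_1$ has a constant term only through $\rho_1$.
Taking $\rho_i$ instead of $\bar\rho_i$ as a variable makes them linear.
Let $\psi(y)=\max(0,y_1,\dots,y_d)-w^\top y$.
This function is convex.
Since $\sum_jw_j\le1/2$, the positive and negative parts $y^\pm$ of $y$ satisfy
\begin{equation}
\psi(y)\ge\tfrac12\|y^+\|_\infty+w_1\|y^-\|_1\ge w_1\|y\|_1.
\label{eq:sharp}
\end{equation}

We show by downward induction that $\beta_i=\rho_iW(p_i)$ once the levels below $i$ have responded.
This is known for $i=K$.
Assume it for $i$, fix $x_{<i}$, and put $\rho=\rho_{i-1}$.
Let $J$ be the set of good moves from $p_{i-1}$ if $\rho>0$, and let $J=\emptyset$ otherwise.
If $J=\emptyset$, then $\beta_i=0$ and $F_i=\psi(x_i)$, whose unique minimizer is zero.
If $J\ne\emptyset$, then $\beta_i=\max_{j\in J}\min(\rho,\sigma_{ij})$.
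The identity $a_i-\min(\rho,\sigma_{ij})=\max(a_{ij},x_{ij}-\rho)$ gives
\begin{equation}
F_i(x_{<i},x_i)=\min_{j\in J}\bigl\{\psi(x_i-\rho e_j)-\rho w_j\bigr\}.
\label{eq:translate}
\end{equation}
By \eqref{eq:sharp}, its unique minimizer is $\rho e_j$ with $j=\max J$.
So $s_i=\rho$ at the response if a good move exists, and $s_i=0$ otherwise.
This proves the claim for $i-1$.
Taking $i=1$ and $\rho=1$ proves (a).

If the game is unambiguous, then $|J|\le1$, so $F_i$ is convex by \eqref{eq:translate}.
The gradient of $(w_1/2)\|x_i\|_2^2$ at the minimizer has maximum norm at most $w_1$.
By \eqref{eq:sharp}, adding this term does not move the minimizer.
It does not move those of the gate levels either, because the corresponding quadratic terms have slope less than one on $[0,1]$.
A won game then has value at most $-w_1+w_1/2$.
This proves (b).

\emph{Removing the constraints.}
Replace each layer by two unconstrained levels.
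For a gate $g=\max(\ell_0,\dots,\ell_q)$ with $\ell_0=0$, the upper of these levels chooses $g$ and the lower chooses $y_0,\dots,y_q$.
Their objectives are the sums, over the gates of the layer, of
\[
g+4\sum_l(\ell_l-g-y_l)
\qquad\text{and}\qquad
\frac12\sum_l\bigl((y_l-\ell_l+g)^2+\max(0,y_l)^2\bigr),
\]
respectively.
The unique lower response satisfies $2(\ell_l-g-y_l)=\max(0,\ell_l-g)$.
The upper reduced objective is therefore $g+2\sum_l\max(0,\ell_l-g)$.
It is convex and has the unique minimizer $\max_l\ell_l$.
The analysis of the players is valid for all $x_i\in\R^d$, so their lower-level constraints can also be dropped.
This proves (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:slp}}
\label{sec:slp-proof}

\begin{proof}
Let $V=\operatorname{diag}(v_1,\dots,v_q)$ with $|v_j|\le1$.
A \emph{module} for $V$ is a stack of unconstrained, strongly convex quadratic levels with a parameter $u\in\R^q$, together with linear forms $y$ that equal $Vu$ at the responses.
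For $V=(1)$, take no levels and $y=u$.
Modules admit the following operations.
\begin{enumerate}[label=(\roman*)]
\item \emph{Copying.}
Substitute $p+s$ for the parameter, and introduce new parameters $u$ and $w$.
Above the module, add a level that minimizes $\frac12\|s\|_2^2-w^\top y$ over $s$.
Its response is $s=Vw$.
Above that, add a level that minimizes $\|p+s-u\|_2^2$ over $p$.
Then $p=u-Vw$ and $(y,s)=(Vu,Vw)$, so we have a module for $\operatorname{diag}(V,V)$.
\item \emph{Averaging.}
Identifying $u_a$ with $u_b$ and using the output $(y_a\pm y_b)/2$ replaces two entries by $(v_a\pm v_b)/2$.
An entry can also be halved by scaling its output, or deleted by setting its parameter to zero.
\item \emph{Multiplying.}
For $a\ne b$, let a new top level choose $u_b$ to minimize $(u_b-y_a)^2$.
Then $y_b=v_av_bu_a$.
\end{enumerate}
By copying twice and deleting unused entries, we can append the result of one operation while keeping the old entries.

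Represent each integer in a circuit as $a/b$ with $|a|\le1$ and $0<b\le1$.
Use $(aa',bb')$ for a product, and $((ab'\pm a'b)/2,\,bb'/2)$ for a sum or difference.
Apply this to the circuit for $z-1$, where $z$ is the given integer.
In polynomial time, we obtain a module for one number $v$, and $v\ge0$ exactly when $z>0$.
Add a first level with $S_1=\{1\}$, use $x_1$ as the parameter, and put $f_1=-y$.
The optimal value is at most zero exactly when $z>0$.

It remains to bound the feasible set.
Each scalar parameter has been replaced by a sum of at most two earlier variables.
Each response is at most twice the maximum norm of its parameters.
Hence the boxes $[-4^i,4^i]^{d_i}$ for $i\ge2$ contain the unconstrained responses to all feasible earlier decisions.
Imposing these boxes changes no response and gives an instance satisfying both assumptions.
\end{proof}

\end{document}
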